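# MixSpec: Minimax-Optimal Wall Time for Self-Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-speculative decoding drafts with a subset of the target model's $M$ layers or visual tokens, and existing methods search for the best subset. We determine how fast lossless sampling with such sub-models can be. If the output is smooth in the component weights with sensitivity $\sigma\le\sqrt M$, the minimax cost is $\Theta(\sigma^2)$ component executions per token. Decoders that draft with one subset per round need $\Theta((\sigma M)^{2/3})$ under standard verification, even with the best subset in hindsight. The optimal speedup is thus the *cube* of what configuration selection can guarantee. It is attained by MixSpec, which draws each draft token from a random member of a pool of cheap drafters and verifies against their average. MixSpec is training-free, does not know $\sigma$, and is lossless on every model. For smooth transformers with bounded total residual scale, it executes an amortized number of layers per token that does not grow with depth.

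## 1 Introduction

Speculative decoding accelerates generation by checking several cheap draft tokens in one pass of the target model (Leviathan et al., 2023; Chen et al., 2023). Self-speculative methods obtain the drafter by skipping layers (Zhang et al., 2024; Xia et al., 2025; Cha et al., 2026) or visual tokens (Ji et al., 2025). Huang et al. (2026) treat both as the selection of *retained components* at an affine time cost. Under stationarity and diminishing returns, their algorithm SP²EC has logarithmic wall-time regret against the best configuration on a given chain. They leave the full configuration space open.

A regret bound does not say whether the benchmark itself is fast. This leads to our question: *with access to all sub-models of the target, what is the least wall time of lossless decoding, and does selecting a good configuration achieve it?*

Selection falls short because the error of one subset is mostly noise, which cancels when subsets are averaged. Sampling from an average requires running only one of its members. The others are needed only at verification, where their cost is shared by the whole draft. We develop this observation into three results.

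- **A bias–variance law** (Theorem 4.1). On every model, MixSpec pays for the variance of a random drafter at the price of the drafter. It pays the price of the full model only for the bias. No stationarity is assumed.
- **The minimax wall time** (Theorems 4.2 and 5.1). For smooth models we construct a drafter with zero bias and cost $O(\sigma^2)$. We prove a matching lower bound for all decoders, even though one pass may process arbitrarily many positions.
- **The limits of selection** (Theorem 5.2). We determine the best rate of decoders that use one configuration per round, over all subsets and all reweightings.

The table gives the minimax orders, with $\rho=M/\sigma^2$ and per-pass overhead omitted.

| Decoder class | Time per token | Speedup |
|---|---|---|
| One configuration per round, token-wise verification (includes SP²EC) | $(\sigma M)^{2/3}$ | $\rho^{1/3}$ |
| One configuration per round, any valid verifier | $\sigma\sqrt M$ | $\rho^{1/2}$ |
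| All decoders (attained by MixSpec) | $\sigma^2$ | $\rho$ |

**Related Works.** Online selection methods compete with the best single drafter (Hou et al., 2025; Liu et al., 2026; Huang et al., 2026). Mohri et al. (2025) optimize a hierarchy of drafters with given acceptance rates. Yin et al. (2024) and Pankratov and Alistarh (2025) bound rejections or target calls, whereas we charge for every executed component. We use the block verification of Sun et al. (2025), and our unbiased drafter builds on Bernoulli factories and multilevel Monte Carlo. Appendix A discusses these connections.

## 2 Preliminaries

**Notation.** The prompt is fixed, and $P(\cdot\mid u)$ is the target's next-token distribution, over a finite vocabulary, after the generated prefix $u$. Write $\mathrm{TV}$ for total variation distance, $H^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$, and $\chi^2(p,q)=\sum(p-q)^2/q$. Then $\mathrm{TV}^2/2\le H^2\le\chi^2/2$. Constants in $O,\Omega,\Theta$ are universal unless stated otherwise.

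**Speculative decoding** proceeds in rounds. A round draws $x_1,\dots,x_L$ from a drafter $q$, accepts the first $\tau$ tokens, and commits them with one further token. We suppress the prefix committed before the round. *Token-wise verification* accepts each $x_i$ with probability $\min\{1,P(x_i\mid x_{<i})/q(x_i\mid x_{<i})\}$ until the first rejection, which it replaces by a draw proportional to $(P-q)_+$. If there is no rejection, the further token comes from $P$.

**Block verification** (Sun et al., 2025) instead sets $a_0=1$ and
$$a_i=\min\Big\{1,\,a_{i-1}\frac{P(x_i\mid x_{<i})}{q(x_i\mid x_{<i})}\Big\},\qquad r_i=\sum_v\big(a_iP(v\mid x_{\le i})-q(v\mid x_{\le i})\big)_+ .$$
It takes $\tau=L$ with probability $a_L$. Otherwise it scans $i=L-1,\dots,0$ and stops at $\tau=i$ with probability $r_i/(r_i+1-a_i)$, where $0/0=1$. The further token is drawn from $P$ if $\tau=L$, and proportionally to $(a_\tau P-q)_+$ otherwise.

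**Lemma 2.1.** *Let $Y\sim P$, $U\sim\mathrm{Unif}(0,1)$ and a possibly random drafter $q$ be independent. Put $Z_i=q(Y_{\le i})/P(Y_{\le i})$ and $\tau=\max\{i\le L:\min_{k\le i}Z_k\ge U\}$.*

1. *Given $q$, the tokens committed by block verification have the law of $Y_{\le\tau+1}$.*
2. *Let $h(u)=\mathbb E\,H^2(P(\cdot\mid u),q(\cdot\mid u))$. If $\nu\le L$ is a stopping time of $Y$ with $\sum_{i\le\nu}h(Y_{<i})\le1/24$, then $\mathbb P(\tau\ge\nu)\ge1/8$.*

Part 1 reformulates the correctness result of Sun et al. Both parts are proved in Appendix C.1.

## 3 Formulation of Self-Speculative Decoding over All Configurations

### 3.1 Sub-Models and Their Time Cost

Let $\Delta$ be the probability simplex on $M$ components. A *model* is a family of autoregressive distributions $(Q_w)_{w\in\Delta}$ with $Q_\pi=P$ for a known $\pi\in\Delta$. The sub-model $Q_w$ drops the components with $w_i=0$ and rescales the others.

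A *pass* of $Q_w$ over one sequence returns $Q_w(\cdot\mid u)$ for all its prefixes $u$. Following the affine cost model of Huang et al. (2026), it takes time
$$\kappa\,|\mathrm{supp}(w)|+b,\qquad \kappa>0,\ b\ge0 .$$
A full pass takes $C=\kappa M+b$. A *decoder* makes adaptively chosen passes and outputs $n$ tokens. Its wall time $\mathrm{WT}$ is the total time of its passes. It is *lossless* if its output has law $P$ for every model.

### 3.2 Smoothness in the Component Weights

Write $\|d\|=\frac12\sum_i|d_i|$, so that $\Delta$ has diameter at most one.

**Definition 3.1.** Let $\sigma\ge1$. A model is *$\sigma$-smooth at $u$* if, for every token $v$, the function $F(w)=Q_w(v\mid u)$ is positive and $C^4$ on $\Delta$, and
$$|D^kF(w)[d_1,\dots,d_k]|\le\sigma^kF(w)\,\|d_1\|\cdots\|d_k\|,\qquad k=1,\dots,4, \tag{1}$$
for all directions whose coordinates sum to zero. It is *$\sigma$-smooth* if this holds at every $u$. The *rate* of a decoder is $\limsup_n\sup\mathbb E[\mathrm{WT}]/n$, with the supremum over $\sigma$-smooth models.

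To relate this to transformers, consider $N$ residual sublayers
$$h_{i,t}=h_{i-1,t}+\alpha_i f_i\Big(h_{i-1,t},\ \sum_{l\le t}p_{t,l}\,\phi_{i,t,l}(h_{i-1,t},h_{i-1,l})\Big),$$
followed by a softmax over logits $g_v(h_{N,t})$. The target has $p_{t,l}=1/t$ and residual scales $\alpha_i=\alpha_i^\circ>0$ with sum $\Gamma$. An initial segment of positions may be *cached*, meaning frozen at the target's values. The two standard schemes are:

- *Layer skipping:* $M=N$, $\alpha_i=\Gamma w_i$ and $\pi_i=\alpha_i^\circ/\Gamma$.
- *Token selection:* the first $M$ positions are cached, $p_{t,l}=Mw_l/t$ for $l\le M$, and $\pi$ is uniform.

Call the network *$G$-regular* if the maps $\phi$ take values in a convex set $\mathcal K$, and if $\phi$, $f_i$, and the derivatives of orders one to four of $\phi$, $f_i$, $g_v$ have norm at most $G$. The bounds on $f_i$ are required when its second argument is in $\mathcal K$.

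For attention, $\phi$ lists each head's exponentiated score and that number times its value vector, and $f_i$ takes the ratios. Pre-norm transformers with regularized RMSNorm, smooth activations and uniformly bounded weights are therefore $G$-regular, with $G$ independent of depth and context length.

**Proposition 3.2.** *Under either scheme, a $G$-regular network is $\sigma$-smooth with $\sigma\le\exp(c_G(1+\Gamma))$, where $c_G$ depends only on $G$.*

### 3.3 Draft Model Construction

A *random drafter* is a random seed $\omega$ with an autoregressive distribution $q_\omega$, evaluated by a list of passes determined by $\omega$. It has *budget* $s$ if one evaluation takes expected time at most $s$. With $\bar q(\cdot\mid u)=\mathbb E\,q_\omega(\cdot\mid u)$, define
$$\mathrm{Bias}(u)=H^2\big(P(\cdot\mid u),\bar q(\cdot\mid u)\big),\qquad \mathrm{Var}(u)=\mathbb E\,\chi^2\big(q_\omega(\cdot\mid u),\bar q(\cdot\mid u)\big).$$
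A *random vertex* is the $i$-th vertex of $\Delta$ with probability $\pi_i$. All random vertices below are independent.

**The subset drafter** of size $\mu$ is $Q_w$, where $w$ is the average of $\mu$ random vertices.

**Lemma 3.3.** *Suppose (1) holds at $u$ for $k\le2$, and $\eta:=\sigma^2/\mu\le1/4$. Let $w$ be a convex combination of random vertices with fixed coefficients at most $1/\mu$. Then, for every token $v$,*
$$(1-\eta)P(v\mid u)\le\mathbb E\,Q_w(v\mid u)\le e^\eta P(v\mid u),\qquad \mathbb E\big(Q_w(v\mid u)-P(v\mid u)\big)^2\le9\eta P(v\mid u)^2 .$$
*In particular, the subset drafter has $\mathrm{Bias}(u)\le2\eta^2$ and $\mathrm{Var}(u)\le12\eta$.*

**The extrapolated drafter** of size $\mu\ge4$ removes the remaining bias. Write $[z]$ for the unit point mass at $z\in\mathbb R^M$, and multiply measures by convolution. The seed is a signed measure $\omega$ on $\Delta$, drawn as follows.

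1. Draw $\ell\ge0$ with probability $3\cdot4^{-\ell-1}$. Put $m=2^\ell\mu$, $K=(4^{\ell+1}-1)/3$, $k_1=K-1$ and $k_4=2K$. For $r\in\{1,2,4\}$, an *$r$-block* is $1/m$ times the average of $r$ random vertices.
2. Draw four random vertices. Let $T_r$ be the average of the point masses at the $\binom4r$ $r$-blocks formed from them. Let $(T_1',T_2',T_4')$ be an independent copy.
3. Draw $r$ uniformly from $\{1,2,4\}$. If $r=2$, let $z$ be a sum of $m-1$ fresh $2$-blocks, and put
$$\omega=[z]\Big(T_2+3m\big\{(K-1)(T_1-3T_2+2T_4)+2(T_4-T_2)\big\}\Big). \tag{2}$$
Otherwise draw $I$ uniformly from $\{0,\dots,m-2\}$. Let $z$ be a sum of $I$ fresh $r$-blocks and $m-2-I$ fresh $2$-blocks, and put
$$\omega=[z]\Big(T_2T_2'-(m-2-I)(T_r-T_2)T_2'+3k_r(m-1)(m-1-I)(T_r-T_2)(T_r'-T_2')\Big). \tag{3}$$

The vector $\hat q(\cdot\mid u)=\int Q_w(\cdot\mid u)\,\omega(dw)$ sums to one. Let $q_\omega(\cdot\mid u)$ be its normalized positive part. The measure $\omega$ has at most $100$ atoms, each retaining at most $4m$ components. Since $\mathbb E\,m=3\mu/2$, the drafter has budget $100(6\kappa\mu+b)$.

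**Lemma 3.4.** *If the model is $\sigma$-smooth at $u$ and $\mu\ge4\sigma^2$, the extrapolated drafter has $\mathrm{Bias}(u)=0$ and $\mathrm{Var}(u)\le52\sigma^2/\mu$.*

## 4 The MixSpec Algorithm

**Algorithm 1 (MixSpec).**

**Inputs:** random drafters $\mathcal D_0,\dots,\mathcal D_{J-1}$ with budgets $s_j=2^js_0$, where $J$ is the least $j\ge0$ with $s_j\ge C$.

**Procedures:** Start with $\lambda=0$. Repeat the following until at least $n$ tokens are committed, then return the first $n$.

1. Put $j=\lfloor\lambda\rfloor$. If $j=J$, commit one token from $P$, declare a success, and go to Line 5.
2. Put $L=\lceil C/s_j\rceil$ and draw independent seeds $\omega_1,\dots,\omega_L$ from $\mathcal D_j$.
3. Draft $L$ tokens. For each token, pick one of the seeds uniformly and independently, and sample from its drafter.
4. Evaluate $P$ and all $L$ drafters on the draft. Run block verification with $q(\cdot\mid u)=\frac1L\sum_iq_{\omega_i}(\cdot\mid u)$. Declare a success if $\tau=L$.
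5. After a success, set $\lambda\leftarrow\max\{\lambda-1,0\}$. Otherwise set $\lambda\leftarrow\lambda+1/16$.

Line 4 deliberately ignores which seed produced each token. Given the pool, the draft has law exactly $q$, and averaging has divided the variance by $L$. Line 5 adapts the drafter size to the prompt.

For $j<J$, define the *hardness* of a prefix by
$$\psi_j(u)=\max_{j\le k<J}\min\big\{C,\ s_k\mathrm{Var}_k(u)+C\,\mathrm{Bias}_k(u)\big\},$$
and put $\psi_J=0$.

**Theorem 4.1 (Bias–variance law).** *MixSpec is lossless. For every model, every choice of random drafters and every $j\in\{0,\dots,J\}$,*
$$\mathbb E[\mathrm{WT}]=O\Big(ns_j+\sum_{t=1}^n\mathbb E_{Y\sim P}\,\psi_j(Y_{<t})+(j+1)C\Big).$$

Now let $\mathcal D_j$ be the extrapolated drafter of size $\mu_j=2^j(4+\lceil b/\kappa\rceil)$, with budget $s_j=700\kappa\mu_j$. This choice does not involve $\sigma$.

**Theorem 4.2.** *For every model and every $\sigma\ge1$, MixSpec with these drafters satisfies*
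$$\mathbb E[\mathrm{WT}]=O\Big(n(\kappa\sigma^2+b)+C\big(\mathbb E[N_\sigma]+\ln(2\sigma)\big)\Big),$$
*where $N_\sigma$ counts the $t\le n$ for which the model is not $\sigma$-smooth at $Y_{<t}$. In particular, its rate is $O(\kappa\sigma^2+b)$.*

The proofs are in Appendix B. Smoothness affects only speed, and only the prefixes of the generated text matter. By Proposition 3.2, when $G$ and $\Gamma$ are bounded, the amortized number of layers executed per token is bounded independently of depth.

The plain subset drafter already beats selection in order. Give it sizes $\mu_j$ and budgets $2\kappa\mu_j$, and apply Theorem 4.1 at the first size above $4\sigma^{4/3}M^{1/3}$, or at $J$ if that comes earlier. For $\sigma\le\sqrt M$, Lemma 3.3 gives rate $O(\kappa\sigma^{4/3}M^{1/3}+b)$ using only two derivatives.

The drafters may reuse the target's cache for committed tokens. The family $(Q_w)$ then changes between rounds, but the rate is unaffected: Proposition 3.2 holds for any cached segment, and the lemmas are applied one round at a time. With its own cache for the draft, each drafter processes each draft position once. The expected arithmetic of a round is thus comparable to that of verifying the draft with the target.

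## 5 Lower Bounds

Assume $1\le\sigma\le\sqrt M$. For larger $\sigma$, the case $\sigma=\sqrt M$ shows that autoregressive decoding is minimax optimal in order. Our hard models are defined for all $w\in\mathbb R^M$, and both lower bounds allow passes with such weights. They therefore also cover dropping components without rescaling.

**Theorem 5.1.** *Suppose a decoder's output has law $P$ on every $\sigma$-smooth model. Then for every $n$, some $\sigma$-smooth model with two tokens forces*
$$\mathbb E[\mathrm{WT}]=\Omega\big(n(\kappa\sigma^2+b)\big).$$
*Hence the minimax rate is $\Theta(\kappa\sigma^2+b)$. If the decoder must instead return the greedy output, the lower bound is $\Omega(nC)$.*

A sample-complexity bound for one token does not suffice here, since one pass gives information about all $n$ positions and the decoder may choose its output afterwards. The proof charges each pass only at the position where its sequence leaves the final output.

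A *selection decoder* chooses $(w,L)$ from the history in each round. It drafts with $L$ passes of $Q_w$ and verifies with one full pass. Its verifier is *valid* if two conditions hold. First, it commits a prefix of the draft and one further token, different from the next draft token if there is one. Second, on every model and given the history and $(w,L)$, continuing the committed tokens with $P$ produces law $P$. Token-wise and block verification are both valid.

**Theorem 5.2.** *The best rate of a selection decoder is*
$$\Theta\big(\kappa(\sigma M)^{2/3}+b\big)\ \text{ with token-wise verification},\qquad \Theta\big(\kappa\sigma\sqrt M+b\big)\ \text{ over all valid verifiers}.$$
*Moreover, given any countable set of pairs $(w,L)$, there is one $\sigma$-smooth model on which every fixed pair obeys these lower bounds, under token-wise and block verification respectively, almost surely as $n\to\infty$.*

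The last statement covers an oracle that knows the best fixed configuration, which is the benchmark of Huang et al. (2026). When $b\le\kappa\sigma^2$, dividing $C$ by the three rates gives the speedups in Section 1.

## 6 Conclusion

For smooth models, the minimax wall time of self-speculative sampling is set by the sensitivity $\sigma$ and does not grow with the number of components. Selecting one configuration per round loses a polynomial factor. Mixing configurations within a round recovers it while remaining lossless on every model.

**Limitations and Further Applications.** The results concern orders of growth. The constants are large, we report no experiments, and we claim no speedup at present model depths. Depth independence requires bounded total residual scale. The lower bounds are worst-case over smooth models and charge a draft tree one pass per leaf. The optimal rate concerns sampling; Theorem 5.1 rules out an analogue for greedy decoding. Theorem 4.1 applies to any randomized approximation of the target, so stochastic rounding and random sketching are natural further applications.

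## Appendix A Related Work

**Mixtures.** Ensemble drafting averages several draft distributions, evaluating them together at each draft step (Lee et al., 2026). Sampling from one proposal and weighting by the mixture is the balance heuristic of Veach and Guibas (1995). Retaining exactness under auxiliary randomness is the theme of pseudo-marginal methods (Andrieu and Roberts, 2009). Random layer subsets appear in training as stochastic depth (G. Huang et al., 2016). MixSpec defers evaluation of the mixture to verification and matches the pool's cost to one full pass.

**Exact simulation.** A Bernoulli factory samples exactly from a function of an unknown coin bias (Keane and O'Brien, 1994). Nacu and Peres (2005) and Holtz et al. (2011) relate its cost to smoothness through nonnegative series. Versions with several outcomes are studied by Dughmi et al. (2017), Morina et al. (2022) and Taylor (2026). Lemma 3.4 belongs to this line. It combines Richardson extrapolation, randomized telescoping (Rhee and Glynn, 2015) and antithetic differences (Giles and Szpruch, 2014). Used alone, that sampler would be exact only given a correct smoothness bound. MixSpec needs no such bound.

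## Appendix B Proofs of Main Results

### B.1 Proof of Theorem 4.1

**Step 1: exactness and the cost of a round.** In Lemma 2.1, $\tau+1$ is a stopping time of $Y$ once $q$ and $U$ are fixed. Continuing the committed tokens with $P$ therefore gives law $P$. Induction on the number of remaining tokens, for an arbitrary current prefix and $\lambda$, proves losslessness.

For $k<J$, the draft length satisfies $Ls_k\le2C$. Given the past, a round thus takes expected time at most $2Ls_k+C\le5C$. A round with $k=J$ takes at most $C$. It remains to bound the number of rounds, which is at most $n$.

**Step 2: progress in a round.** Let $h_k$ be the function $h$ of Lemma 2.1 for a pool from $\mathcal D_k$. The triangle inequality for $H$ and the independence of the seeds give $h_k\le2\,\mathrm{Bias}_k+\mathrm{Var}_k/L$. Also $h_k\le1$. Hence
$$h_k\le2\psi_j/C\qquad(j\le k<J). \tag{4}$$
Define the *load* of a round as the sum of $h_k(Y_{<t})$ over the positions $t\le n$ that it commits. Rounds with $k=J$ have load zero.

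Suppose $t_0$ tokens are already committed. Let $\nu$ be the largest $i\le\min\{L,n-t_0\}$ such that $h_k$ sums to at most $1/24$ over the next $i$ positions. This is a stopping time, since each summand depends only on earlier tokens. If $\tau\ge\nu$, then the round is a success, or is the last round, or has load above $1/24$. By Lemma 2.1,
$$\mathbb E\big[\mathbf 1\{\text{success}\}+\mathbf 1\{\text{last}\}+24\cdot\text{load}\ \big|\ \text{past}\big]\ge1/8 . \tag{5}$$
This also holds for $k=J$.

**Step 3: counting rounds.** Call a round *low* if $\lambda<j$ and *high* otherwise. Let $A$ count successes with $\lambda<j+1$, and let $A'$ count the other successes. Let $F$ count low failures and $R$ count high rounds. There are at most $A+F+R$ rounds.

Each success counted by $A$ commits at least $C/s_j$ tokens, so $A\le ns_j/C+1$.

The quantity $(j-\lambda)_+$ starts at $j$ and falls by $1/16$ at each low failure. It rises, by at most one, only at successes counted by $A$. Therefore $F\le16(j+A)$.

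Each success counted by $A'$ lowers $\lambda$ by exactly one. Therefore $A'\le(F+R)/16\le j+A+R/16$.

Let $\mathcal L$ be the total load of the high rounds. Summing (5) over these rounds gives
$$\mathbb E R/8\le\mathbb E[A+A']+1+24\,\mathbb E\mathcal L\le2\,\mathbb EA+j+1+\mathbb ER/16+24\,\mathbb E\mathcal L .$$
So the expected number of rounds is at most $49\,\mathbb EA+32j+16+384\,\mathbb E\mathcal L$. By (4), $\mathcal L\le(2/C)\sum_{t\le n}\psi_j(Y_{<t})$, where the output $Y$ has law $P$. Multiplying by $5C$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

Let $j^*$ be the least $j$ with $\mu_j\ge4\sigma^2$. Then $j^*\le1+2\log_2\sigma$ and $s_{j^*}=O(\kappa\sigma^2+b)$. Apply Theorem 4.1 with $j=\min\{j^*,J\}$. At a prefix where the model is $\sigma$-smooth, Lemma 3.4 gives $\psi_j\le700\cdot52\,\kappa\sigma^2$. At every other prefix, $\psi_j\le C$. ∎

### B.3 Proof of Theorem 5.1

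**Step 1: a random model.** Take vocabulary $\{\pm1\}$, uniform $\pi$, and $\gamma=1/(2\sigma)$. Independently for every prefix $u$, draw a uniform sign $\theta_u$. Given $\theta_u$, draw independent signs $\xi_{u,1},\dots,\xi_{u,M}$ with mean $\gamma\theta_u$. With $\varsigma(z)=1/(1+e^{-z})$, put
$$Q_w(y\mid u)=\varsigma\big(y\,\sigma\langle w,\xi_u\rangle/2\big). \tag{6}$$
Direct differentiation gives $|\varsigma^{(k)}|\le\varsigma$ for $k\le4$, so every realization is $\sigma$-smooth.

Let $S=\theta_u\sum_i\xi_{u,i}$. The correlation between $\theta_u$ and the target's token at $u$ is $\mathbb E\tanh(\sigma S/(4M))$. For $s>0$ we have $\mathbb P(S=-s)\le e^{-2\gamma s}\,\mathbb P(S=s)$. Since $\gamma^2M\ge1/4$, Cantelli's inequality gives $\mathbb P(S\ge\gamma M/2)\ge1/17$. Pairing $s$ with $-s$ shows that the correlation is at least
$$4\varepsilon:=\tfrac1{17}\big(1-e^{-1/4}\big)\tanh\tfrac1{16}.$$
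Whether the target reaches $u$ is independent of $(\theta_u,\xi_u)$. The decoder's output $Y$ has the target's law for each model, so
$$\mathbb E\sum_{t\le n}Y_t\,\theta_{Y_{<t}}\ge4\varepsilon n. \tag{7}$$

**Step 2: probes.** Absorb the variables at depth $n$ or more into the decoder's randomness. Extend or truncate the sequence of each pass to length $n$. Split a pass retaining $s$ components into $s$ *probes*. The probe for component $i$ reveals $\xi_{u,i}$ at every proper prefix $u$ of its sequence. The probes determine the answer to the pass.

Give each $u$ an infinite sequence $\zeta_{u,1},\zeta_{u,2},\dots$ of conditionally independent signs with mean $\gamma\theta_u$. Answer the $k$-th probe through $u$ with $\zeta_{u,k}$, unless that component was already revealed at $u$, in which case repeat the old answer. This preserves the joint law of $\theta$, $Y$ and the passes.

Let $T=\lceil\varepsilon^2\sigma^2\rceil$. After the decoder halts, append $T$ free probes of $Y$, and then $T$ free probes of every sequence. For $k\le T$, let $d_k(u)$ be the token that follows $u$ in the $k$-th probe through $u$. Put
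$$D_k=\#\{t\le n:Y_t\ne d_k(Y_{<t})\}.$$
A pair $(k,t)$ counted here identifies a paid probe whose first disagreement with $Y$ is at $t$. Distinct pairs identify distinct probes, and distinct values of $t$ identify distinct passes. Hence
$$\mathrm{WT}\ge\kappa\sum_{k\le T}D_k+bD_1. \tag{8}$$
We now fix $k\le T$ and show that $\mathbb ED_k=\Omega(n)$.

**Step 3: the first $k-1$ answers carry little information.** Let $S_u=\sum_{i<k}\zeta_{u,i}$ and
$$m_u=\mathbb E[\theta_u\mid\zeta_{u,1},\dots,\zeta_{u,k-1}]=\tanh(S_u\operatorname{artanh}\gamma).$$
These variables are independent and symmetric, and $|m_u|\le|S_u|/\sigma$. Since $k-1\le\varepsilon^2\sigma^2$, Hoeffding's lemma gives
$$\mathbb E\,e^{m_u/\varepsilon}\le\mathbb E\cosh\big(S_u/(\varepsilon\sigma)\big)\le e^{\varepsilon/2+1/2}\le e .$$
Jensen's inequality and a sum over the $2^n$ sequences yield
$$\mathbb E\max_y\sum_{t\le n}y_t\,m_{y_{<t}}\le\varepsilon n(1+\ln2)\le2\varepsilon n. \tag{9}$$

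**Step 4: the remaining correlation requires many deviations.** For $E\subseteq[n]$, define a sequence $y^E$ recursively. It follows $d_k$ at positions outside $E$ and takes the opposite token at positions in $E$. Put
$$X_E=\sum_{t\le n}y^E_t\big(\theta_{y^E_{<t}}-m_{y^E_{<t}}\big).$$
For $u$ of length $t-1$, let $\mathcal H_u$ be generated by the decoder's randomness, all variables $(\theta,\zeta)$ at other prefixes, and $\zeta_{u,1},\dots,\zeta_{u,k-1}$. Then $\mathbb E[\theta_u\mid\mathcal H_u]=m_u$.

The $k$-th probe through $u$ is chosen before it is answered. The $k$-th probe through any ancestor of $u$ is chosen no later. Thus $d_k$ is $\mathcal H_u$-measurable at $u$ and at its ancestors. It follows that $\{y^E_{<t}=u\}\in\mathcal H_u$. On this event, $y^E_t$ and the first $t-1$ terms of $X_E$ are also $\mathcal H_u$-measurable.

Apply Hoeffding's lemma given $\mathcal H_u$, sum over $u$, and induct on $t$. This gives $\mathbb E\,e^{\varepsilon X_E}\le e^{n\varepsilon^2/2}$ for every fixed $E$.

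We have $Y=y^{E^*}$ for a random set $E^*$ of size $D_k$. With $\delta=\varepsilon^2/2$, Jensen's inequality gives
$$\mathbb E\big[\varepsilon X_{E^*}-D_k\ln(1/\delta)\big]\le\ln\sum_E\delta^{|E|}\,\mathbb E\,e^{\varepsilon X_E}\le n\delta+n\varepsilon^2/2=n\varepsilon^2 .$$
By (7) and (9), $\mathbb EX_{E^*}\ge2\varepsilon n$. Therefore $\mathbb ED_k\ge n\varepsilon^2/\ln(2/\varepsilon^2)$. Now (8) proves the bound on average over models, and hence for some model.

**Step 5: greedy decoding.** Keep (6), but take $\gamma=1/(2\sqrt M)$. The greedy token has correlation $\mathbb E\,\mathrm{sign}(S)$ with $\theta_u$, since ties contribute zero. The pairing in Step 1 shows that this is at least $4\varepsilon$. Steps 2–4 then apply with $\sqrt M$ in place of $\sigma$. ∎

### B.4 Proof of Theorem 5.2

**Step 1: the error of one configuration.** Use the model (6) with $\gamma=1/(2\sigma)$. Fix $w\in\mathbb R^M$ with support size $s\le M/2$, and condition on $\theta_u$. Put
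$$z=\sigma\langle\pi,\xi_u\rangle/2,\qquad X=\sigma\langle w-\pi,\xi_u\rangle/2 .$$
If $\sum_iw_i<3/4$, then $|\mathbb EX|\ge1/16$. Otherwise Cauchy–Schwarz on the support gives $\sum_i(w_i-\pi_i)^2\ge1/(16s)$, so $X$ has variance at least $3\sigma^2/(256s)$. In both cases, $\mathbb EX^2\ge\min\{1,\sigma^2/s\}/256$.

The centered signs have kurtosis at most $3$, so $\mathbb EX^4\le24(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(X^2\ge\mathbb EX^2/2)\ge1/96$. Also $\mathbb Ez^2\le5/16$, so $\mathbb P(|z|>8)\le1/192$. When $|z|\le8$, the distance between $P(\cdot\mid u)$ and $Q_w(\cdot\mid u)$ satisfies
$$\mathrm{TV}=|\varsigma(z+X)-\varsigma(z)|\ge\varsigma'(9)\min\{1,|X|\}.$$
Hence
$$\mathbb E\,\mathrm{TV}=\Omega\big(\min\{1,\sigma/\sqrt s\}\big),\qquad \mathbb E\,H^2=\Omega\big(\min\{1,\sigma^2/s\}\big). \tag{10}$$

**Step 2: lower bounds.** The string committed after a round either leaves that round's draft or extends beyond it. Thus each round starts at a prefix whose subtree has not been queried. This subtree is independent of the history.

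Under token-wise verification, independence across prefixes gives $\mathbb P(\tau\ge i)=(1-\mathbb E\,\mathrm{TV})^i$ for $i\le L$. A valid verifier couples $Q_w$ with $P$, so
$$\mathbb P(\tau\ge i)\le\mathbb E\sum_{y\in\{\pm1\}^i}\min\{P(y),Q_w(y)\}\le\mathbb E\sum_y\sqrt{P(y)Q_w(y)}=(1-\mathbb EH^2)^i .$$
Thus $\mathbb E[\tau+1\mid\text{past},w,L]\le1/\varrho$, where $\varrho$ is $\mathbb E\,\mathrm{TV}$ or $\mathbb EH^2$ respectively.

A round takes time $L(\kappa s+b)+C$. If $s>M/2$, this is at least $(\tau+1)(\kappa M/2+b)$. If $s\le M/2$, it is at least $(\tau+1)(\kappa s+b)+\kappa M/2$, and therefore at least
$$\mathbb E[\tau+1\mid\text{past},w,L]\cdot\big(\kappa s+b+\kappa M\varrho/2\big).$$
By (10), $\min_s(s+M\varrho)$ is $\Omega((\sigma M)^{2/3})$ or $\Omega(\sigma\sqrt M)$ respectively. Both orders are at most $M$. Summing over rounds proves the lower bounds.

For a fixed pair $(w,L)$ with token-wise or block verification, the rounds are i.i.d. under the joint law of model and decoder. The strong law, countability and Fubini's theorem give the last statement.

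**Step 3: upper bounds.** In each round, draw a fresh subset drafter of size $\mu\ge4\sigma^2$, and put $\eta=\sigma^2/\mu$. Lemma 3.3 gives $\mathbb E\,\mathrm{TV}\le\frac32\sqrt\eta$ and $\mathbb EH^2\le\frac92\eta$ at every prefix.

For token-wise verification, take $L=\lfloor1/(3\sqrt\eta)\rfloor$. For every $w$, a string $u$ is drafted and accepted with probability at most $P(u)$. A rejection therefore has probability at most $\frac32L\sqrt\eta\le\frac12$. For block verification, take $L=\lfloor1/(108\eta)\rfloor$. Lemma 2.1 with $\nu=L$ gives $\mathbb P(\tau=L)\ge\frac18$.

In both cases the rate is at most $8(\kappa\mu+b+C/(L+1))$. Choose $\mu=\lceil4(\sigma M)^{2/3}\rceil$ and $\mu=\lceil4\sigma\sqrt M\rceil$ respectively. ∎

## Appendix C Technical Lemmas

### C.1 Proof of Lemma 2.1

We have $\mathbb E[a_{i+1}\mid x_{\le i}]=\sum_v\min\{q,a_iP\}=a_i-r_i$. Backward induction gives $\mathbb P(\tau\ge i\mid x_{\le i})=a_i$, and $\mathbb P(\tau=i\mid x_{\le i})=r_i$ for $i<L$.

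Strings of zero target probability are never committed. Along any other string $y$, put $\underline Z_i=\min_{k\le i}Z_k$. The recursion for $a_i$ gives $a_i\,q(y_{\le i})=P(y_{\le i})\underline Z_i$. For $i<L$, the round therefore commits exactly $y_{\le i+1}$ with probability
$$q(y_{\le i})\big(a_iP(y_{i+1}\mid y_{\le i})-q(y_{i+1}\mid y_{\le i})\big)_+=P(y_{\le i+1})(\underline Z_i-\underline Z_{i+1}).$$
It commits $y_{\le L+1}$ with probability $P(y_{\le L+1})\underline Z_L$. This proves part 1.

For part 2, let $H_i^2=H^2(P(\cdot\mid Y_{<i}),q(\cdot\mid Y_{<i}))$. Given $q$, the process $Z$ is a supermartingale, and $\sqrt{Z_i}$ has conditional mean $\sqrt{Z_{i-1}}(1-H_i^2)$. Let $\nu'$ be the minimum of $\nu$ and the first $i$ with $|\sqrt{Z_i}-1|>1/2$. Then
$$\mathbb E(\sqrt{Z_{\nu'}}-1)^2\le2\big(1-\mathbb E\sqrt{Z_{\nu'}}\big)=2\,\mathbb E\sum_{i\le\nu'}\sqrt{Z_{i-1}}\,H_i^2\le3\,\mathbb E\sum_{i\le\nu}h(Y_{<i})\le\tfrac18 .$$
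Here we used that $q$ is independent of $(Y,\nu)$. By Markov's inequality, $\underline Z_\nu\ge1/4$ with probability at least $1/2$. Independently, $U\le1/4$ with probability $1/4$. ∎

### C.2 Proof of Proposition 3.2

Let $\mathbf h_i(w)$ be the array of uncached states after sublayer $i$, normed by the maximum over positions. Then
$$\mathbf h_i=\mathbf h_{i-1}+\alpha_i(w)\Psi_i(w),\qquad \Psi_i(w)=\Phi_i(\mathbf h_{i-1}(w),w).$$
Each $p_{t,\cdot}$ is a probability vector, affine in $w$, with derivative of $\ell_1$-norm at most $2$. So $\Phi_i$ and its first four derivatives are bounded by a constant $G'$ depending only on $G$. The $\alpha_i$ are nonnegative and affine, with $\sum_i\alpha_i=\Gamma$ and $\sum_i|D\alpha_i[d]|\le2\Gamma\|d\|$.

Let $K_k=\sup_{i,w}\|D^k\mathbf h_i\|$. The chain rule gives $\|D^k\Psi_i\|\le G'\|D^k\mathbf h_{i-1}\|+R_k$ and $\|D^{k-1}\Psi_i\|\le R_k$, where $R_k$ is a fixed polynomial in $G',K_1,\dots,K_{k-1}$. By the product rule,
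$$\|D^k\mathbf h_i\|\le(2k+1)\Gamma R_k+G'\sum_{l\le i}\alpha_l\|D^k\mathbf h_{l-1}\| .$$
The discrete Grönwall inequality gives $K_k\le(2k+1)\Gamma R_ke^{G'\Gamma}$. By induction, $K_k\le\exp(O_G(1+\Gamma))$ for $k\le4$, and the logits obey bounds of the same form.

The first four derivatives of log-sum-exp are cumulants. They are bounded in the supremum norm independently of the vocabulary size. So the derivatives of $\ln Q_w(v\mid u)$ are at most $\exp(O_G(1+\Gamma))$. Differentiating its exponential gives (1). ∎

### C.3 Proof of Lemma 3.3

Put $F(w)=Q_w(v\mid u)$. The case $k=1$ of (1) gives
$$F(w')\le e^{\sigma\|w'-w\|}F(w). \tag{11}$$
Write $w=\sum_ip_ie_i$ with random vertices $e_i$, and put $w^{(i)}=\pi+\sum_{k\le i}p_k(e_k-\pi)\in\Delta$. The $i$-th increment has mean zero and norm at most $p_i$, and $\sigma p_i\le1/4$.

By Taylor's theorem and (11), the conditional mean of $F(w^{(i)})/F(w^{(i-1)})$ is within $\frac12e^{1/4}\sigma^2p_i^2\le\sigma^2p_i^2$ of one. Since $\|D^2(F^2)\|\le4\sigma^2F^2$, the conditional mean of the squared ratio is at most $1+2e^{1/2}\sigma^2p_i^2\le1+4\sigma^2p_i^2$.

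Iterating, and using $\sigma^2\sum_ip_i^2\le\eta$, gives the bounds on the mean and
$$\mathbb EF(w)^2\le e^{4\eta}F(\pi)^2. \tag{12}$$
Hence $\mathbb E(F(w)-F(\pi))^2\le(e^{4\eta}-1+2\eta)F(\pi)^2\le9\eta F(\pi)^2$. For the subset drafter, $|\bar q-P|\le2\eta P$ and $\bar q\ge3P/4$, which give the last claim. ∎

### C.4 Proof of Lemma 3.4

Fix $v$, and write $F(w)=Q_w(v\mid u)$, $\hat q=\int F\,d\omega$ and $\eta=\sigma^2/\mu\le1/4$. Note that $K\le\frac43(m/\mu)^2$.

**Step 1: positivity.** The atoms of $\omega$ lie in $z+\frac1m\Delta$ in case (2), and in $z+\frac2m\Delta$ in case (3). Either set is a convex subset of $\Delta$ of diameter at most $2/m$. Let $F^+$ and $F^-$ be the maximum and minimum of $F$ on it. By (11), $F^+\le e^{2\eta}F^-$.

Let $e_1,\dots,e_4$ be the vertices defining the $T_r$. Both $T_1-T_2$ and $T_2-T_4$ are averages of translates of $\frac12([d]+[-d])-[0]$ with $\|d\|\le1/(2m)$. For the first, use $d=(e_i-e_j)/(2m)$. For the second, use $d=(e_i+e_j-e_k-e_l)/(4m)$. Such a factor acts as half an average of second derivatives in direction $d$. One factor therefore contributes at most $\sigma^2F^+/(8m^2)$, and a product of two at most $\sigma^4F^+/(64m^4)$.

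For $T_1-3T_2+2T_4$, expand $F$ about the atom of $[z]T_4$. Let $\bar e$ be the mean of the four vertices and $d_i=(e_i-\bar e)/m$. Then
$$\sum_id_i=0,\qquad \frac14\sum_id_i^{\otimes2}=3\cdot\frac16\sum_{i<j}\Big(\frac{d_i+d_j}2\Big)^{\otimes2}.$$
So the terms of order at most two cancel. Since $\|d_i\|\le3/(4m)$ and $\|(d_i+d_j)/2\|\le1/(2m)$, the remainder is at most $\frac{17}{128}\sigma^3F^+/m^3$.

The leading term of (2) or (3) contributes a value in $[F^-,F^+]$. The other terms contribute, in absolute value, at most
$$\Big(\frac{17\sigma^3}{32\mu^2}+\frac{3\sigma^2}{4\mu}\Big)F^+\ \text{ in (2)},\qquad \Big(\frac{\sigma^2}{8\mu}+\frac{\sigma^4}{8\mu^2}\Big)F^+\ \text{ in (3)}.$$
Both are at most $\eta F^+$. Thus $\hat q\ge(1-\eta e^{2\eta})F^->0$. This holds for every $v$, so $q_\omega(v\mid u)=\hat q$.

**Step 2: zero bias.** Condition on $\ell$. Interpret a degree-$m$ monomial $x_1^ix_2^jx_4^k$ as the expectation of $F$ at a sum of $i$ $1$-blocks, $j$ $2$-blocks and $k$ $4$-blocks, all independent. Extend this linearly. We use the polynomial identities
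$$x^m-y^m=my^{m-1}(x-y)+\sum_{i=0}^{m-2}(m-1-i)\,x^iy^{m-2-i}(x-y)^2,$$
$$(m-1)y^m=\sum_{i=0}^{m-2}x^iy^{m-2-i}\big(y^2-(m-2-i)\,y(x-y)\big),$$
with $y=x_2$ and $x\in\{x_1,x_4\}$.

By the second identity, the first two terms of (3) together have mean $x_2^m$. The expression in braces in (2) equals $k_1(T_1-T_2)+k_4(T_4-T_2)$. Averaging the three branches and using the first identity gives
$$\mathbb E[\hat q\mid\ell]=x_2^m+k_1(x_1^m-x_2^m)+k_4(x_4^m-x_2^m).$$

Let $\bar F(k)$ be the expectation of $F$ at the average of $k$ random vertices, so that $x_r^m=\bar F(rm)$. Put $R_\ell=2\bar F(2^{\ell+1}\mu)-\bar F(2^\ell\mu)$. The last display equals $KR_{\ell+1}-(K-1)R_\ell$. Consequently,
$$3\cdot4^{-\ell-1}\,\mathbb E[\hat q\mid\ell]=(1-4^{-\ell-1})R_{\ell+1}-(1-4^{-\ell})R_\ell .$$
The sum over $\ell$ telescopes to $\lim_\ell R_\ell$. By the law of large numbers and continuity, this limit is $F(\pi)=P(v\mid u)$.

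**Step 3: variance.** Let $w$ be $z+(e_1+e_2)/(2m)$ in case (2). In case (3), also add the corresponding block of $T_2'$. Step 1 gives
$$|\hat q-F(w)|\le(e^{2\eta}-1+\eta e^{2\eta})F(w)\le5\eta F(w).$$
Given $(\ell,r,I)$, Lemma 3.3 and (12) apply to $w$. Hence
$$\mathbb E(\hat q-F(\pi))^2\le(18\eta+50\eta^2e^{4\eta})F(\pi)^2\le52\eta F(\pi)^2 .$$
Dividing by $F(\pi)$ and summing over $v$ proves the lemma. ∎
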